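# Cut covering, randomized rounding and the repair property

Claude

*Autonomous unpublished manuscript*

We consider network design problems in which every cut $S$ of an undirected graph must be crossed by at least $f(S)$ edges, and in which an edge may be bought several times. No uncrossing assumption is made on $f$. We establish the following *repair property*. If a fractional network $x$ is rounded independently edge by edge, then the errors on all cuts can be covered simultaneously by a fractional network of expected cost $O(\sqrt{c(x)\tau})$, where $\tau$ is the cost of a minimum spanning tree. It follows that $x$ is dominated on every cut by an integral network of cost $c(x)+O(\sqrt{c(x)\tau}+\tau)$. When every cut has requirement at least $k\ge1$, we deduce that the worst-case ratio between the integer optimum and the linear programming (LP) bound is $1+\Theta(1/\sqrt k)$, whatever the number of vertices. A polynomial-time heuristic attains the upper bound in expectation whenever the LP can be separated.

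*Key words:* Network design, LP relaxations, randomized rounding, worst-case analysis.

## 1. Introduction

In this paper, we ask how good the cut relaxation of a network design problem is when its requirements have no special structure. We are given a connected undirected graph on $n$ vertices, nonnegative edge costs, and an integer requirement $f(S)$ for each cut. We wish to buy edges, possibly in several copies, so that each cut is crossed at least $f(S)$ times. We call this a *cut covering problem*.

Goemans and Bertsimas [8] study the case in which $f$ comes from pairwise connectivity requirements. Their parsimonious property removes the Steiner vertices from the LP relaxation, and the relaxation is then compared with minimum spanning trees. They close by asking about broader classes of cut requirements.

The sharper results obtained since then rely on special structure. Jain [10] proves that the integrality gap is at most 2 when $f$ is skew supermodular. For the constant function $f=k$, the gap is at most $1+O(1/\sqrt k)$ by Karlin et al. [12], and at most $1+O(1/k)$ by Hershkowitz et al. [9] and Kumar and Swamy [13]. Many natural requirements have no such structure. Examples are lower bounds on edge expansion, connectivity between groups of vertices, and the ability to serve any one of several supply and demand scenarios [4].

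For arbitrary $f\ge k$, we know of two earlier bounds. Karger's sampling theorem [11] gives a gap of $1+O(\sqrt{\log n/k}+\log n/k)$. The spectral rounding of Lau and Zhou [14] turns a fractional solution $x$ into an integral one of cost $(1+6\varepsilon)c(x)+15nc_{\max}/\varepsilon$, where $c_{\max}$ is the largest edge cost. Their theorem needs no parallel edges and even dominates the Laplacian of $x$. However, $nc_{\max}$ can be far larger than the optimum.

Our starting point is a property of the simplest rounding procedure. If the edges are rounded independently, some cuts may lose all their edges, and this is why $\log n$ appears in Karger's theorem. We show that all the damage can nevertheless be repaired at an expected cost of $O(\sqrt{c(x)\tau})$, where $\tau$ is the cost of a minimum spanning tree. The constant is absolute, and the rounding does not look at the costs.

This has several consequences. When parallel edges are allowed, $nc_{\max}$ can be replaced by $\tau$ in the bound of Lau and Zhou, up to a constant factor and as far as cuts are concerned. Every cut covering problem with $f\ge k\ge 1$ has gap $1+O(1/\sqrt k)$, which extends the order of the bound in [12] from one requirement function to all of them. We show that this order is optimal for every $k$, so that the bound $1+O(1/k)$ of [9, 13] does not extend. We also obtain a version of Karger's theorem without the logarithm, valid for all cuts that avoid a small random set of edges.

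The proof has a combinatorial part and a probabilistic part. The first shrinks a minimum spanning tree scale by scale, and charges every place that does not resemble a path to the length that disappears. This kind of accounting comes from the study of light spanners [3, 6, 15]. The second uses symmetrization and chaining [16], together with a variant of Maurey's sampling argument [18]. The main difficulty lies in the places that do resemble a path. They can persist through arbitrarily many scales, and their errors must be shown to cancel rather than accumulate.

We proceed as follows. Section 2 presents the repair property, and Section 3 applies it to random subgraphs. In Section 4, we construct the combinatorial structure and derive from it a constant-factor rounding algorithm. Section 5 describes the sampling heuristic and gives its worst-case analysis. We end with some remarks. Two longer proofs are placed in the appendices.

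## 2. The repair property

Let $G=(V,E)$ be a connected multigraph with $n\ge2$ vertices and costs $c_e\ge0$, and let $\tau$ be the cost of a minimum spanning tree. We write $c(x)=\sum_e c_ex_e$ and $x(A)=\sum_{e\in A}x_e$. The set of edges with exactly one end in $S$ is $\delta(S)$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. The cut covering problem is

$$
(\mathrm{IP}(f))\qquad
\begin{aligned}
IZ(f)=\text{Min }\ & c(x)\\
\text{subject to }\ & x(\delta(S))\ge f(S), && \emptyset\ne S\subsetneq V,\\
& x_e\ge0,\ x_e\text{ integral}, && e\in E.
\end{aligned}
$$

Its LP relaxation is $(\mathrm P(f))$, with optimal value $Z(f)$. By Theorem 7 of [8], any nonnegative vector with weight at least 1 on every cut costs at least $\tau/2$. Therefore

$$\tau\le 2Z(f)/k\qquad\text{whenever } f(S)\ge k>0 \text{ for all }\emptyset\ne S\subsetneq V. \tag{1}$$

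We say that $y$ *dominates* $x$ if $y(\delta(S))\ge x(\delta(S))$ for all $S$. The *independent rounding* of $x\ge0$ is the random vector $z$ with independent coordinates $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ and $\mathbb E z_e=x_e$. A *repair* of $z$ is a vector $y\ge0$ such that

$$|z(\delta(S))-x(\delta(S))|\le y(\delta(S))\qquad\text{for all }S\subseteq V.$$

**Theorem 1** (the repair property). *Let $z$ be the independent rounding of $x\ge0$, and let $R$ be the minimum cost of a repair of $z$. Then $\mathbb ER\le C\sqrt{c(x)\,\tau}$.*

The theorem rests on an estimate for the dual of the repair problem. Let $\delta_S(u,v)$ be 1 if $S$ separates $u$ from $v$, and 0 otherwise. Let $\mathcal D$ be the set of functions $d=\sum_S\alpha_S\delta_S$ with $\alpha\ge0$ and $d(e)\le c_e$ for all $e\in E$. For $x\ge0$, define

$$\Gamma(x)=\mathbb E\max_{d\in\mathcal D}\sum_{e\in E}g_e\,d(e),$$

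where the $g_e$ are independent centered Gaussian variables with variances $x_e$.

**Lemma 2.** *For every $x\ge0$, $\Gamma(x)\le C\sqrt{c(x)\,\tau}$.*

Lemma 2 is proved in Appendix 1, using the construction of Section 4.

**Proof of Theorem 1.** Let $R^{\pm}$ be the minimum cost of a vector $y\ge0$ that dominates $\pm(x-z)$. Then $R\le R^++R^-$. By LP duality,

$$R^\pm=\max_{d\in\mathcal D}\ \pm\sum_e(x_e-z_e)\,d(e).$$

Let $z'$ be an independent copy of $z$. Since $\mathbb Ez'=x$, Jensen's inequality shows that replacing $x$ by $z'$ on the right does not decrease the expectation.

Put $w_e=|z'_e-z_e|\in\{0,1\}$, so that $\mathbb Ew_e\le2x_e$. Given $w$, the nonzero differences $z'_e-z_e$ are independent uniform signs. A standard Gaussian variable is a uniform sign times an independent variable of mean $\sqrt{2/\pi}$. Jensen's inequality and Lemma 2 now give

$$\mathbb ER^\pm\le\sqrt{\pi/2}\ \mathbb E\,\Gamma(w)\le C\,\mathbb E\sqrt{c(w)\tau}\le C\sqrt{2c(x)\tau}.\qquad\square$$

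We shall often *reroute* a vector, that is, move the weight of a pair $uv$ onto each edge of a walk from $u$ to $v$. The new vector dominates the old one.

As in Theorem 3 of [8], this lets us replace $G$ by its *metric completion*: the complete graph on $V$ with shortest path costs, in which the weights of parallel edges are added. This increases neither $c(x)$ nor $\tau$, and it leaves $\mathcal D$ and $\Gamma(x)$ unchanged. An integral vector on the completion can be rerouted in $G$ at the same cost.

## 3. Structural properties of random subgraphs

Suppose that each edge of a $k$-edge-connected graph is kept independently with probability $p$. Karger [11] shows that all cuts are close to their expectations when $pk$ is large compared with $\log n$. The repair property describes what happens when $pk$ is merely a large constant.

**Theorem 3.** *Let $G$ be $k$-edge-connected, and let $F$ contain each edge independently with probability $p$, where $0<p<1$. One can associate with $F$ a vector $y\ge0$ such that*

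$$\big|\,|F\cap\delta(S)|-p\,|\delta(S)|\,\big|\le y(\delta(S))\ \text{ for all }S,\qquad \mathbb Ey_e\le C\sqrt{p/k}\ \text{ for all }e\in E.$$

*In particular, for each $\varepsilon>0$ there is a random edge set, containing any given edge with probability at most $C/(\varepsilon\sqrt{pk})$, such that every cut disjoint from it has $(1\pm\varepsilon)p|\delta(S)|$ edges in $F$.*

**Proof.** The set $F$ is the independent rounding of the constant vector $p$. Consider all ways of choosing a repair for each outcome. The resulting vectors $\mathbb Ey$ form a polyhedron $\mathcal Y$, which is closed under increasing coordinates.

For any costs $c\ge0$, inequality (1) gives $\tau\le2c(E)/k$, where $c(E)=\sum_ec_e$. By Theorem 1, the minimum of $c$ over $\mathcal Y$ is then at most $C\sqrt{p/k}\;c(E)$. Hence no hyperplane separates the constant vector $C\sqrt{p/k}$ from $\mathcal Y$, and this vector belongs to $\mathcal Y$. For the last assertion, take the edges with $y_e>\varepsilon p$ and apply Markov's inequality. $\square$

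## 4. Scaffolds and their algorithmic implications

This section does not use Theorem 1 or Lemma 2. Until Theorem 5, we assume that $G$ is complete and that the costs are positive integers satisfying the triangle inequality.

Replace each edge $e$ by a path of $c_e$ unit edges. We call the vertices of the resulting graph *points*, and write $c(a,b)$ for the distance between two points. Put $M=72$, and let $h$ be the least nonnegative integer with $M^h\ge\tau$. The *class* of an edge $e$ is the least $i\ge0$ with $c_e\le M^i$. Thus $i\le h$ and $M^i\le Mc_e$.

A *scaffold* is a sequence of multigraphs $H_0,\dots,H_{h+1}$ with the three properties below. We call their vertices *nodes*, and we call the edges of $H_j$ *links of level $j$*.

**(S1)** Each node is located at a point, and several nodes may share a point. Each vertex of $V$ is a node of $H_0$, located at itself. The ends of a link of level 0 are at distance at most 1. The graph $H_{h+1}$ has one node and no links.

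**(S2)** $H_j$ contains a subdivision of $H_{j+1}$ in which each link $L$ becomes a path of at most $M$ links. These links are the *children* of $L$, and the internal nodes of the path are the *inner nodes* of $L$. The links of $H_j$ outside this subdivision are called *loose*.

**(S3)** There is a map $p_j:V(H_j)\to V(H_{j+1})$ that fixes $V(H_{j+1})$ and sends the inner nodes of each link of level $j+1$ to an end of that link. Each node $a$ of $H_j$ is joined to $p_j(a)$ by a path of at most $7M$ links of $H_j$, all of whose nodes have image $p_j(a)$. We call this path a *step*.

We regard a link as its own descendant and ancestor. A link of level $j$ has at most $M^{j-j'}$ descendants of level $j'$, so its ends are at distance at most $M^j$.

The *representative* of a node $a$ at level $j$ is $a_j=p_{j-1}\circ\dots\circ p_0(a)$, with $a_0=a$. Since $c(a,a_j)\le\sum_{j'<j}7M^{j'+1}\le8M^j$, we have

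$$c(a_j,a_{j+1})\le7M^{j+1},\qquad c(u_j,v_j)\le17M^i\ \text{ if $uv$ has class $i\ge j$}. \tag{2}$$

Suppose that sets $W_i\subseteq V(H_i)$ are also given. An edge $uv$ of class $i$ is *wild* if $u_i,v_i\in W_i$. It is *tame* if it is not wild and $u_i,v_i$ are inner nodes of the same link of level $i+1$. Let $\ell_i$ be the number of loose links of level $i$.

**Lemma 4.** *For every $x\ge0$, there are a scaffold and sets $W_0,\dots,W_h$ such that:*

1. *$\sum_iM^i(\ell_i+|W_i|)=O(\tau)$;*
2. *if an edge $uv$ of class $i$ is not wild, then $u_i$ and $v_i$ are joined by a path of at most $M$ links in $H_i$;*
3. *the edges that are neither wild nor tame account for at most half of $c(x)$.*

*They can be found in time polynomial in $\tau$ and the input size.*

**Proof.** Put $B=36$. We construct trees $T_0,\dots,T_{h+1}$, where $T_i$ consists of links of level $i$ and contains $u_i$ for every $u\in V$. We write $|T_i|$ for its number of links. The tree $T_0$ is a minimum spanning tree subdivided into $\tau$ unit links. We obtain $T_{i+1}$ from $T_i$ in three stages.

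*Exchanging.* Mark the nodes of $T_i$ whose degree is not 2. Call a node of the current tree *clear* if no marked node lies within $B$ links of it. For $u\in V$, let initially $\hat u=u_i$. As long as some edge $uv$ of class $i$ has $\hat u$ clear and $\hat v$ at least $B$ links away from $\hat u$, do the following.

- Delete the first $B$ links of the path from $\hat u$ to $\hat v$, together with the internal nodes of this segment.
- Join $\hat u$ to $\hat v$ by a *bridge*, that is, a path of $B-1$ new links of level $i$ with new internal nodes.
- Mark all nodes of the bridge and both ends of the deleted segment.
- For each $w\in V$ such that $\hat w$ has been deleted, move $\hat w$ to the nearer end of the segment, with a fixed rule for ties.

All unmarked nodes have degree 2 at all times, so each exchange produces a tree with one link fewer. Marked nodes are never deleted, so each $\hat w$ moves at most once, by at most $B/2$ links. A clear $\hat u$ has not moved. Hence (2) gives

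$$c(\hat u,\hat v)\le(17+B/2)M^i=(B-1)M^i.$$

We can therefore locate the nodes of the bridge along a shortest path, with consecutive nodes at distance at most $M^i$. We subdivide each link of the bridge in the same way, recursively down to level 0. Let $\sigma_i$ be the number of exchanges, and let $T'$ be the resulting tree.

*Pruning.* Root $T'$ at a marked node. The *core* consists of the root and all nodes with a downward path of $5M$ links. It is a subtree. The other $\pi_i$ nodes are *pruned*, and each lies within $5M$ links of the core. If the core has $\kappa$ leaves other than the root, then $\pi_i\ge5M\kappa$.

*Grouping.* Split the core at its root and at its branching nodes into at most $2\kappa$ paths. Number the nodes along each path. Choose a residue modulo $M$, as specified below, and break the paths at all nodes with this residue. Each resulting piece has at most $M$ links and becomes one link of $T_{i+1}$.

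Let $H_i$ consist of $T_i$, the bridges of level $i$, and the level $i$ descendants of all later bridges. The map $p_i$ sends all inner nodes of a link of level $i+1$ to one chosen end. A pruned node gets the image of the nearest core node. A deleted node gets the image of the nearer end of its segment. The corresponding steps have at most $B/2+5M+M\le7M$ links, so (S2) and (S3) hold. The loose links are the deleted and the pruned ones, so $\ell_i=B\sigma_i+\pi_i$.

A path with $l$ links is broken into at most $l/M+2$ pieces. Therefore

$$M|T_{i+1}|\le|T_i|-\sigma_i-\pi_i+4M\kappa\le|T_i|-\sigma_i-\pi_i/5 .$$

Multiplying by $M^i$ and summing, we obtain

$$M^{h+1}|T_{h+1}|+\sum_iM^i(\sigma_i+\pi_i/5)\le\tau. \tag{3}$$

In particular $T_{h+1}$ has no links, and (S1) holds.

Let $Q$ be the set of marked or pruned nodes of $T'$. Define $W_i$ to consist of the deleted nodes and the nodes of $T'$ within $2B$ links of $Q$.

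Every leaf of $T'$ other than the root is pruned, so $T'$ has $O(\pi_i+1)$ nodes of degree other than 2. An exchange marks, or changes the degree of, $O(1)$ nodes. Hence $|Q|=O(\sigma_i+\pi_i+1)$. All nodes of $T'$ outside $Q$ have degree 2, so $T'-Q$ consists of fewer than $|Q|$ paths, each attached to $Q$ only at its ends. It follows that $|W_i|=O(\sigma_i+\pi_i+1)$. Assertion 1 now follows from (3) and $\sum_{i\le h}M^i=O(\tau)$.

Finally, let $uv$ be an edge of class $i$ that is not wild, say with $u_i\notin W_i$. Then $\hat u=u_i$ is clear in $T'$. Since no further exchange is possible, $\hat v$ is fewer than $B$ links away. It is thus unmarked, and $\hat v=v_i$. This proves assertion 2.

The path from $u_i$ to $v_i$ has at most $B$ nodes, all more than $B$ links away from $Q$. They are therefore internal nodes of one of the paths of the core. The edge is tame unless this path is broken at one of them, which happens for at most $B=M/2$ residues. We choose a residue for which such edges account for at most half of the cost of $x$ in class $i$. This proves assertion 3. $\square$

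Every link descends from a loose link, so Lemma 4 implies

$$|E(H_0)|\le\sum_iM^i\ell_i=O(\tau). \tag{4}$$

We now combine the scaffold with the theorem of Batson, Spielman and Srivastava [2], in the following form. Given a nonnegatively weighted graph on $N$ vertices, one can find in polynomial time a reweighted subgraph with at most $4N$ edges in which every cut has between 1 and 9 times its original weight. By considering singleton cuts, we see that the total weight grows by a factor of at most 9.

**Theorem 5.** *For any connected $G$, any costs $c\ge0$ and any $x\ge0$, there is an integral $z\ge0$ that dominates $x$ and satisfies $c(z)\le C(c(x)+\tau)$. For rational data, it can be found in polynomial time.*

**Proof.** Pass to the metric completion and set aside the integer part of $x$, so that $x_e<1$. If $\tau=0$, all costs vanish and we round up. Otherwise, replace $c_e$ by $\max(1,\lceil n^2c_e/\tau\rceil)$. The new costs satisfy the triangle inequality and are at most $n^2$, and the new minimum spanning tree costs at most $2n^2$. After scaling back by $\tau/n^2$, no cost has decreased, while $c(x)$ and $\tau$ have grown by at most $\tau$. We may thus work with the new costs and apply Lemma 4 in polynomial time.

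Reroute each edge $uv$ of class $i$ along the steps from $u$ to $u_i$, then from $u_i$ to $v_i$, and then along the steps from $v_i$ back to $v$. For the middle part, use the pair $u_iv_i$ if the edge is wild, and the path of assertion 2 otherwise. Replace all links by their descendants of level 0. The edge $e=uv$ then uses $O(M^i)=O(c_e)$ such links. After rounding up the weight of every link of $H_0$, this part costs $O(c(x)+\tau)$, by (4).

The pairs $u_iv_i$ of the wild edges of class $i$ form a weighted graph on $W_i$, of total weight $m_i$, say. Discard its loops, sparsify it and round up the weights. By (2), this costs at most $17M^i(9m_i+4|W_i|)$. The sum over $i$ is $O(c(x)+\tau)$.

Map the nodes to their points, and reroute all pairs along shortest paths of unit edges. Let $z_e$ be the least weight of a unit edge on the path that replaced $e$. This does not increase the cost. Any $S\subseteq V$ extends to a set of points whose cut consists of one lightest unit edge for each $e\in\delta(S)$. That cut has weight $z(\delta(S))$, and by construction its weight is at least $x(\delta(S))$. $\square$

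## 5. The sampling heuristic and its worst-case analysis

The algorithm of Theorem 5 loses a constant factor. By the repair property, we only need to apply it to a cheap vector.

**Theorem 6.** *Every $x\ge0$ is dominated by a nonnegative integral vector of cost at most*

$$c(x)+C\big(\sqrt{c(x)\,\tau}+\tau\big).$$

*In particular, for every $\varepsilon\in(0,1]$ this cost is at most $(1+\varepsilon)c(x)+O(\tau/\varepsilon)$.*

**Proof.** Let $z$ be the independent rounding of $x$, and let $y$ be a cheapest repair. Let $z'$ be the integral vector dominating $y$ given by Theorem 5. Then $z+z'$ dominates $x$. Its expected cost is at most $c(x)+C(\mathbb ER+\tau)$, and Theorem 1 applies. $\square$

We do not claim that a cheapest repair can be computed efficiently. For a given cut covering problem, however, it is enough to repair the violated requirements.

**Sampling heuristic.**

*Step 1.* Compute an optimal solution $x$ to $(\mathrm P(f))$.

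*Step 2.* Let $z$ be the independent rounding of $x$.

*Step 3.* Compute a cheapest $y\ge0$ such that $z+y$ is feasible for $(\mathrm P(f))$.

*Step 4.* Use Theorem 5 to find an integral $z'$ dominating $y$, and return $z+z'$.

Suppose that $(\mathrm P(f))$ has a polynomial-time separation algorithm and that the values of $f$ have polynomial encoding length. Then Steps 1 and 3 can be carried out by the ellipsoid method, and the heuristic runs in polynomial time.

**Theorem 7.** *The sampling heuristic always returns a feasible solution to $(\mathrm{IP}(f))$, and its expected cost is at most $Z(f)+C(\sqrt{Z(f)\tau}+\tau)$. If $f(S)\ge k\ge1$ for all $\emptyset\ne S\subsetneq V$, the expected cost is at most $(1+C/\sqrt k)\,Z(f)$.*

**Proof.** The output dominates $z+y$, so it is feasible. Every repair of $z$ is a candidate in Step 3, so $c(y)\le R$. The first bound follows from Theorems 1 and 5, and the second follows from (1). $\square$

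As an example, consider single-commodity robust network design [4]. We are given integral supply and demand vectors $b^1,\dots,b^q$, each summing to zero, and we seek integral capacities that can route any one of them. Here $f(S)=\max_i|b^i(S)|$, and separation amounts to $q$ maximum flow computations. If every cut must carry at least $k\ge1$ units in some scenario, Theorem 7 gives a guarantee of $1+O(1/\sqrt k)$, independent of $n$ and $q$.

The same bound holds for the survivable network design problem with connectivity types [8] when all nonzero types are at least $k$. Indeed, the parsimonious property allows us to delete the vertices of type 0 from the metric completion without changing the LP value.

We next ask whether the order $1/\sqrt k$ can be improved.

**Theorem 8.** *For every integer $k\ge1$, there is an instance on a complete graph with unit costs in which $f(S)\ge k$ for all $\emptyset\ne S\subsetneq V$ and $IZ(f)\ge\big(1+1/(8\sqrt k)\big)Z(f)$.*

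The proof is given in Appendix 2. Let $\gamma(k)$ be the supremum of $IZ(f)/Z(f)$ over all instances with $Z(f)>0$ in which every cut has requirement at least $k$. Theorems 7 and 8 determine its order.

**Corollary 9.** *For every integer $k\ge1$,*

$$1+\frac1{8\sqrt k}\ \le\ \gamma(k)\ \le\ 1+\frac C{\sqrt k}.\qquad\square$$

In particular, the square-root terms in Theorems 1 and 6 are optimal up to a constant factor.

Theorem 6 also shows that every fractional solution can be replaced by one that is almost as cheap and whose support is light.

**Corollary 10.** *For every $x\ge0$ and $\varepsilon\in(0,1]$, there is an $x'\ge0$ that dominates $x$, with $c(x')\le(1+\varepsilon)c(x)$ and $\sum_{e:x'_e>0}c_e=O(\tau/\varepsilon^2)$.*

**Proof.** If $c(x)=0$, take $x'=x$. If $\tau=0$, reroute $x$ on a minimum spanning tree. Otherwise, choose $\theta>0$ such that $c(\theta x)=C'\tau/\varepsilon^2$, where $C'$ is a large constant. By Theorem 6, some integral $z$ dominates $\theta x$ and costs at most $(1+\varepsilon)c(\theta x)$. Take $x'=z/\theta$. Its support costs at most $c(z)$. $\square$

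## 6. Concluding remarks and extensions

Both restrictions in Corollary 9 are needed. If zero requirements are allowed, cut covering on a star contains set covering, whose gap is unbounded. If edges cannot be repeated, the same example survives with positive requirements: add a second star of cost zero, and raise $f$ by the cut values of that star.

We have not tried to optimize the constants. They are large, and our results do not improve the factor 2 of [10] for small connectivity requirements. It would be interesting to know the value of $\gamma(1)$, and whether the vector of Theorem 6 can be found in polynomial time from $x$ alone.

Finally, the recent strong thin tree theorem [17] gives a spanning tree that has an $O(1/k)$ fraction of every cut of a $k$-edge-connected graph. That is an upper bound on all cuts, whereas Theorem 6 gives a lower bound, and we do not use it. Theorem 3 gives bounds on both sides, with error of order $1/\sqrt{pk}$, but only for cuts that avoid an exceptional set of edges. We do not know whether a dependent rounding can remove this set while keeping the same order of error.

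## Appendix 1: Proof of Lemma 2

**Reductions.** Pass to the metric completion. By replacing $c_e$ with $\max(1,\lceil Nc_e\rceil)$, dividing by $N$ and letting $N\to\infty$, we may assume that the costs are positive integers.

Apply Lemma 4 to $x$. It suffices to bound the contribution of the wild and tame edges by $C\sqrt{c(x)\tau}$. Indeed, $\Gamma$ is subadditive on vectors with disjoint supports, and the remaining edges cost at most $c(x)/2$. Repeating the argument on them, with a new scaffold each time, gives a geometric series.

Each $d\in\mathcal D$ is the $\ell_1$-distance of the embedding $u\mapsto(\alpha_S\mathbf 1_S(u))_S$. Extend this embedding linearly along each subdivided edge. The resulting $\ell_1$-distance on the points, and hence on the nodes, is at most $c$. Like every finite $\ell_1$-distance, it is a nonnegative combination of cuts [7]. From now on, we therefore maximize over all

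$$d=\sum_{S\subseteq V(H_0)}\alpha_S\delta_S,\qquad\alpha\ge0,\qquad d(a,b)\le c(a,b)\ \text{ for all nodes }a,b.$$

For a link $I$, we write $d(I)$ and $\delta_S(I)$ for the values on its two ends.

Let $e=uv$ be a wild or tame edge of class $i$. For $0\le r\le i$, put $j=i-r$ and define the *four nodes of $e$* by

$$(a,b)=(u_j,v_j),\qquad(a',b')=\begin{cases}(u_{j+1},v_{j+1})&\text{if }r\ge1,\\(u_i,u_i)&\text{if }r=0.\end{cases}$$

Let $d^r(e)=d(a,b)-d(a',b')$, so that $d(e)=\sum_{r=0}^id^r(e)$. We shall prove that

$$\mathbb E\max_d\sum_eg_e\,d^r(e)\le C(r+1)M^{-r/4}\sqrt{c(x)\tau}, \tag{5}$$

where the sum is over the wild and tame edges of class at least $r$. Summing (5) over $r$ proves the lemma.

For the rest of the proof, we fix $r$ and put $\rho=M^{r+1}$. Whenever a class $i\ge r$ is under discussion, $j$ denotes $i-r$.

**Two estimates.** The first is a standard form of the union bound.

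**Lemma 11.** *Let $(X_\omega)$ be a countable family of centered Gaussian variables with variances $s_\omega^2$. Let $q(\omega)>0$ satisfy $\sum_\omega q(\omega)\le1$. Then there is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that, almost surely,*

$$|X_\omega|\le2s_\omega\sqrt{Y+\ln(1/q(\omega))}\qquad\text{for all }\omega.$$

**Proof.** Take $Y=\ln\big(1+\sum_\omega q(\omega)\exp(X_\omega^2/4s_\omega^2)\big)$, omitting the terms with $s_\omega=0$. Each exponential has mean $\sqrt2$, so $\mathbb EY\le\ln(1+\sqrt2)<1$. Each term of the sum is at most $e^Y$, which is the required inequality. $\square$

A *bundle* of class $i$ consists of a set $A$ of wild or tame edges of class $i$, a set $U$ of pairs of nodes, and a number $\Lambda\ge M^i$, such that:

- for each $e\in A$, the four nodes of $e$ lie in one connected component of the graph formed by $U$;
- the total length of the pairs in $U$ is at most $\Lambda$, and $|U|\le\rho\Lambda/M^i$.

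**Lemma 12.** *For every bundle of class $i$,*

$$\mathbb E\max_d\sum_{e\in A}g_e\,d^r(e)\le CM^{-r/4}\sqrt{(r+1)\,M^ix(A)\,\Lambda}.$$

**Proof.** Put $t=M^i$. Given $d=\sum_S\alpha_S\delta_S$, define a random integer-valued function on the nodes by

$$\varphi=\sum_S(N_S-N'_S)\mathbf 1_S,$$

where the $N_S$ and $N'_S$ are independent Poisson variables of mean $\alpha_S/2t$. We write $\mathbb E_\varphi$ for the expectation over these variables. For any two nodes, the squared difference of the values of $\varphi$ has mean equal to their $d$-distance divided by $t$. Hence $d^r(e)=t\,\mathbb E_\varphi Q_e(\varphi)$, where

$$Q_e(\varphi)=(\varphi(a)-\varphi(b))^2-(\varphi(a')-\varphi(b'))^2=\lambda^+(\varphi)\,\lambda^-(\varphi)$$

and $\lambda^\pm(\varphi)=\varphi(a)-\varphi(b)\pm(\varphi(a')-\varphi(b'))$.

Let $\mu^\pm=\sum_S\alpha_S|\lambda^\pm(\mathbf 1_S)|/t$. Since $|\lambda^\pm(\mathbf 1_S)|\le2$, the centered variable $\lambda^\pm(\varphi)$ has variance at most $2\mu^\pm$ and fourth cumulant at most $8\mu^\pm$. Its fourth moment is thus at most $8\mu^\pm+12(\mu^\pm)^2$. By (2),

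$$\mu^+\le\frac{d(a,b)+d(a',b')}t\le34,\qquad\mu^-\le\frac{d(a,a')+d(b,b')}t\le CM^{-r}.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E_\varphi Q_e(\varphi)^2\le CM^{-r/2}. \tag{6}$$

Orient the pairs in $U$, and let $\omega\in\mathbb Z^U$ record the differences of $\varphi$ along them. The vector $\omega$ determines $Q_e(\varphi)$ for all $e\in A$. For each $\omega$ that arises from an integer-valued function, put

$$X_\omega=\sum_{e\in A}g_eQ_e(\varphi),\qquad q(\omega)=\prod_{I\in U}\frac{\rho-1}{\rho+1}\,\rho^{-|\omega_I|}.$$

These objects do not depend on $d$, and $\sum_\omega q(\omega)\le1$. Let $Y$ be given by Lemma 11. As $\omega_I$ is an integer, $\mathbb E_\varphi|\omega_I|\le\mathbb E_\varphi\omega_I^2=d(I)/t$. Therefore

$$\mathbb E_\varphi\ln(1/q(\omega))\le3|U|/\rho+(\Lambda/t)\ln\rho\le C(r+1)\Lambda/t.$$

By (6), $\mathbb E_\varphi s_\omega^2\le CM^{-r/2}x(A)$. Lemma 11 and the Cauchy–Schwarz inequality now show that, for all $d$ simultaneously,

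$$\sum_{e\in A}g_ed^r(e)=t\,\mathbb E_\varphi X_\omega\le Ct\sqrt{M^{-r/2}x(A)}\,\sqrt{Y+(r+1)\Lambda/t}.$$

It remains to take expectations and use $\mathbb EY\le1\le\Lambda/t$. $\square$

**Wild edges.** For a given class $i$, call a link of level $j$ *stray* if it does not descend from a link of level $i+1$. Such a link descends from a loose link of some level between $j$ and $i$. If $N_i$ is the number of stray links, then $M^jN_i\le\sum_{j'=j}^iM^{j'}\ell_{j'}$. Hence

$$\sum_iM^{i-r}N_i\le C(r+1)\tau. \tag{7}$$

We use two consequences of (S3).

(i) If a link descends from a link $L$ of level $i'$, then the level $i'$ representatives of its ends are ends of $L$. This follows by induction on the difference of levels.

(ii) For each $u\in V$, there is a walk in $H_j$ from $u_j$ to $u_i$ all of whose nodes have level $i$ representative $u_i$. If $r\ge1$, it begins with the step from $u_j$ to $u_{j+1}$. To obtain it, concatenate the steps from $u_j$ to $u_i$, replace each link by its descendants of level $j$, and apply (i).

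By (i), each link of this walk is stray or descends from a link of level $i$ incident with $u_i$.

Let $\nu_i$ be the number of links of $H_i$ incident with $W_i$. The sum of $\max(\deg a-2,0)$ over the nodes $a$ of a graph is unchanged by subdivision, and grows by at most 2 when a link is added. Hence $\nu_i\le2|W_i|+2\sum_{i'\ge i}\ell_{i'}$, and $\sum_iM^i\nu_i=O(\tau)$.

If there are wild edges of class $i$, they form a bundle. For $U$, take the stray links, the level $j$ descendants of the $\nu_i$ links, and a spanning forest of the graph on $W_i$ formed by the pairs $u_iv_i$ of these edges. By (2) and (ii), the conditions hold with

$$\Lambda=M^jN_i+M^i\nu_i+17M^i|W_i|.$$

By (7) and Lemma 4, these numbers sum to at most $C(r+1)\tau$.

**Crowded windows.** Let $L$ be a link of level $i+1$, and let $A_L$ be the set of tame edges $uv$ of class $i$ for which $u_i$ and $v_i$ are inner nodes of $L$. The *window* $U_L$ consists of the following links of level $j$:

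- the descendants of $L$, of which there are at most $\rho$;
- the stray links both of whose ends have inner nodes of $L$ as their level $i$ representatives.

For a given $i$, each stray link belongs to at most one window.

Let $uv\in A_L$. A link on the walk (ii) from $u_j$ to $u_i$ that is not stray descends from a link $L'$ of level $i+1$, through a child of $L'$ incident with $u_i$. Since $u_i$ is an inner node of $L$, we have $L'=L$. The whole walk thus lies in $U_L$. The same holds for $v$, and $u_i$ is joined to $v_i$ by descendants of $L$. Hence $U_L$ connects the four nodes of $uv$.

Call the window *crowded* if $|U_L|>2\rho$. In that case, $A_L$, $U_L$ and $\Lambda=M^j|U_L|$ form a bundle. More than half of the links of a crowded window are stray, so by (7) these values of $\Lambda$ also sum to at most $C(r+1)\tau$.

The edge sets of all our bundles are disjoint, so the quantities $M^ix(A)$ sum to at most $Mc(x)$. By Lemma 12 and the Cauchy–Schwarz inequality, the wild edges and the edges of crowded windows satisfy (5).

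**The remaining windows.** Let $U_L$ be a window that is not crowded, and let $e\in A_L$. Fix a walk $P'_e$ in $U_L$ from $a'$ to $b'$, and extend it to a walk $P_e$ in $U_L$ from $a$ to $b$, as follows. If $r\ge1$, add the steps of $a$ and $b$. If $r=0$, take $P'_e$ to be empty and let $P_e$ follow $L$. In both cases, the set $K_e$ of added links has at most $14M$ elements.

For $J\subseteq U_L$, the *parity* of a walk is the number of its passages through links of $J$, reduced modulo 2 to 0 or 1. Let $\chi_e(J)\in\{-1,0,1\}$ be the parity of $P_e$ minus the parity of $P'_e$. Put

$$\psi_e(J)=\chi_e(J)-\sum_{I\in J}\chi_e(\{I\}).$$

If $J\cap K_e=\emptyset$, then $\chi_e(J)=0$. Hence $|\psi_e(J)|\le14M+1$, and

$$\psi_e(J)=0\quad\text{if }|J|\le1\text{ or }J\cap K_e=\emptyset. \tag{8}$$

Let $J_L(S)$ be the set of links of $U_L$ cut by $S$. Then $\chi_e(J_L(S))=\delta_S(a,b)-\delta_S(a',b')$, and so

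$$d^r(e)=\sum_{I\in K_e}\chi_e(\{I\})\,d(I)+\sum_S\alpha_S\,\psi_e(J_L(S)). \tag{9}$$

We bound the contributions of the two terms separately, over all classes and all windows that are not crowded.

*The first term.* Its contribution is $\sum_Iw_Id(I)$, where $w_I$ is the sum of $g_e\chi_e(\{I\})$ over the edges $e$ with $I\in K_e$. If $I$ has level $j$, only edges of class $j+r$ occur in $w_I$. The variables $w_I$ of links at different levels are therefore independent.

For a link $I_0$ of level 0, let $I_0,I_1,\dots$ be its successive ancestors, and put

$$w^*(I_0)=\max_m|w_{I_0}+\dots+w_{I_m}|.$$

By Doob's inequality, $\mathbb E\,w^*(I_0)^2\le4\sum_m\operatorname{Var}w_{I_m}$.

Fix $S$. Every link of positive level that is cut by $S$ has a child that is cut by $S$, and we select one such child. This partitions the cut links into chains of successive ancestors, each starting at a link of level 0. Hence

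$$\sum_Iw_I\delta_S(I)\le\sum_{I_0}w^*(I_0)\delta_S(I_0).$$

Multiply by $\alpha_S$ and sum. Since $d(I_0)\le1$, we get $\sum_Iw_Id(I)\le\sum_{I_0}w^*(I_0)$ for every $d$.

An edge of class $i$ contributes at most $x_e$ to the variances of at most $14M$ links, and each of these has at most $M^{i-r}$ descendants of level 0. Therefore $\sum_{I_0}\mathbb E\,w^*(I_0)^2\le CM^{-r}c(x)$. By (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\max_d\sum_Iw_Id(I)\le CM^{-r/2}\sqrt{c(x)\tau}. \tag{10}$$

*The second term.* For each window, apply Lemma 11 to the variables

$$X_J=\sum_{e\in A_L}g_e\psi_e(J),\qquad\emptyset\ne J\subseteq U_L,$$

with $q(J)=(4\rho)^{-|J|}$. As $|U_L|\le2\rho$, these weights sum to at most $\exp(1/2)-1<1$. We obtain a variable $Y_L\ge 0$ with $\mathbb EY_L\le1$ such that

$$|X_J|\le2s_J\sqrt{|J|\,(Y_L+\ln4\rho)}.$$

By (8), $X_J=0$ when $|J|\le1$, and

$$\sum_S\alpha_Ss^2_{J_L(S)}\le C\sum_{e\in A_L}x_e\sum_{I\in K_e}d(I)\le CM^jx(A_L).$$

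Define

$$D_L=\sum_{I\in U_L}d(I)-d(L)=\sum_S\alpha_S\big(|J_L(S)|-\delta_S(L)\big).$$

Each bracket is nonnegative, since a set that cuts $L$ cuts one of its descendants of level $j$. Moreover, the bracket is at least $|J_L(S)|/2$ when $|J_L(S)|\ge2$. By the Cauchy–Schwarz inequality over all pairs $(L,S)$ with $|J_L(S)|\ge2$, the contribution of the second term is at most

$$C\Big(\sum_L(Y_L+\ln4\rho)\,M^jx(A_L)\Big)^{1/2}\Big(\sum_LD_L\Big)^{1/2}. \tag{11}$$

The first sum does not depend on $d$, and its expectation is at most $C(r+1)M^{-r}c(x)$.

We claim that $\sum_LD_L\le C(r+1)\tau$ for every $d$. The stray links contribute at most this much, by (7). For a link $I$ of positive level, define its *loss* to be the sum of $d$ over its children minus $d(I)$. Losses are nonnegative, and by telescoping they sum to at most $|E(H_0)|=O(\tau)$. Apart from the stray links, $D_L$ is the total loss of the descendants of $L$ at levels $j+1,\dots,i+1$. Each loss is thus counted for at most $r+1$ links $L$. This proves the claim.

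The expected maximum of (11) is therefore at most $C(r+1)M^{-r/2}\sqrt{c(x)\tau}$. Together with (9), (10) and the bound for the bundles, this establishes (5), and hence Lemma 2. $\square$

## Appendix 2: Proof of Theorem 8

The example rests on the fact that a sparse graph cannot expand as well as a complete graph of the same total weight (see Alon [1]). We need a version for irregular multigraphs, which we prove with local Gaussian vectors of the kind used in [5].

Take the complete graph on $n$ vertices with unit costs, and let

$$f(S)=\left\lfloor\frac{k\,|S|\,(n-|S|)}{n-1}\right\rfloor .$$

Then $f(S)\ge k$ for all $\emptyset\ne S\subsetneq V$. The vector $x_e=k/(n-1)$ is feasible, so $Z(f)\le kn/2$.

Put $\eta=1/(8\sqrt k)$, and suppose that a feasible multigraph $z$ has $m\le(1+\eta)kn/2$ edges. We derive a contradiction for large $n$.

All degrees in $z$ are at least $k$, and their total excess over $k$ is at most $kn/8$. The vertices of degree greater than $2k$ thus have total degree at most $kn/4$. Since $m\ge kn/2$, at least $kn/4$ edges, counted with multiplicity, have both ends of degree at most $2k$. Let $F$ be the simple graph on $V$ underlying these edges.

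Let $\beta=1/\sqrt{2k}$, and let $(\xi_v)_{v\in V}$ be independent standard Gaussian variables. Put

$$Y_v=\xi_v+\beta\sum_{u:\,uv\in F}\xi_u,\qquad S=\{v:Y_v>0\}.$$

Each $Y_v$ has variance between 1 and 2. All covariances are nonnegative, and the covariance is at least $2\beta$ for the ends of an edge of $F$. Two centered jointly Gaussian variables with correlation $\theta\ge0$ have opposite signs with probability $\arccos(\theta)/\pi\le1/2-\theta/\pi$. Therefore

$$\mathbb E\,z(\delta(S))\le\frac m2-\frac\beta\pi\cdot\frac{kn}4\le\frac{kn}4\Big(1+\eta-\frac\beta\pi\Big).$$

At most $2k^2n$ pairs of vertices are within distance 2 in $F$. For every other pair $u,v$, the variables $Y_u$ and $Y_v$ are independent, so $S$ separates $u$ from $v$ with probability $1/2$. Hence, with $f(\emptyset)=f(V)=0$,

$$\mathbb E f(S)\ge\frac k{n-1}\cdot\frac12\left(\binom n2-2k^2n\right)-1\ge\frac{kn}4-3k^3.$$

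Feasibility of $z$ now gives $(\beta/\pi-\eta)\,kn/4\le3k^3$. Since $\pi\sqrt2<8$, we have $\beta/\pi>\eta$, and this inequality fails for large $n$. Thus $IZ(f)>(1+\eta)kn/2\ge(1+\eta)Z(f)$. $\square$
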